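# Two-dimensional phases with finite Markov and correlation lengths are learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local statistical queries cannot separate locally indistinguishable states, and this has been taken as evidence that topological phases are computationally hard to learn. We show that in two dimensions this obstruction disappears once the learner may be nonlocal. A single autoregressive network, trained layer by layer by noisy gradient descent on the log-likelihood, learns every distribution on an $L\times L$ lattice with finite Markov and correlation lengths, including its topological sector. It is given no Hamiltonian, code or phase label. The cost is $\exp O(\log^2L)$, which is optimal for this class. It is polynomial for all states connected to the loop ensemble by an exactly locally reversible circuit of constant depth. The same bounds hold for the number of copies needed to learn quantum mixed states. In $D\ge3$ dimensions the worst-case cost is $\exp\tilde\Theta(L^{D-2})$, so topological degeneracy first becomes a true obstruction in three dimensions.

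*Introduction.—* Kumar, Zou, Negari, Melko and Hsieh [1] asked which universal properties make a class of distributions hard to learn. They identified two: long-range conditional mutual information (CMI), and local indistinguishability (LI). The second occurs without the first in topological phases, whose states have finite Markov length [2,3] and differ only in string-like observables. Ref. [1] proves that LI defeats local statistical queries (SQ), argues that gradient training acts through such queries, and concludes that entire topological phases are hard to learn.

This leaves open whether the hardness belongs to the phase or to the learner. A learner who knows the code can measure its logical operators. The real question concerns one who knows neither the code, nor the circuit that has dressed it, nor whether topological order is present. Such a learner must discover an observable of weight $\Theta(L)$ from averages alone.

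In this work we show that in two dimensions this can always be done. The only assumptions are decay of the mutual information and of the CMI between a box and its distant surroundings. The reason is geometric. In the plane, a network of walls falls apart into nearly independent segments once a few small junctions are removed. A model of the walls at one scale therefore supplies a short list of features whose mixtures describe the walls at twice that scale, and fitting the mixture is a convex problem. We also prove a quantum version for sample complexity, and lower bounds that fix the dependence on dimension and show that neither assumption can be dropped.

Several earlier results are close to ours. The two-dimensional learner of Ref. [1] and the representation theorem of Ref. [4] assume decay of CMI for strip or snake partitions, which excludes fixed logical sectors. Hu et al. [5] learn the trivial mixed-state phase efficiently and ask about topological phases. Theorem 1 answers that question for classical distributions in two dimensions. Kim, Kim and Ranard [6] learn topologically ordered states on a disk, where there is no logical information, using local extendibility [7], which we do not assume. Koehler, Lee and Vuong [8] learn multimodal distributions by starting a Markov chain from stored samples. That needs a higher-order spectral gap and is not an SQ algorithm.

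Our proofs borrow the geometric idea behind the Bravyi–Poulin–Terhal bound [9], Wyner's soft covering [10], and the robustness of likelihood over convex models [11]. The architecture combines sum-product networks [12] with hierarchical generation [13].

*Learning setup.—* Place $d$-state spins on $\Lambda=\mathbb Z_L^D$, with $D\ge2$ fixed. A *box* is a product of intervals of at most $L/4$ sites each. Let $B^{+r}$ be the set of sites within $\ell_\infty$ distance $r$ of $B$. For lengths $1\le r\le w\le L$ we require, for every box $B$,

$$I(B:\Lambda\setminus B^{+r}\mid B^{+r}\setminus B)\le\delta,\tag{M}$$

$$I(B:\Lambda\setminus B^{+w})\le\delta.\tag{C}$$

Condition (M) involves only the concentric partition. We say that the Markov and correlation lengths are finite if the left sides are at most $\mathrm{poly}(L)e^{-r/\xi}$ and $\mathrm{poly}(L)e^{-w/\xi}$ for a constant $\xi$. The fraction $1/4$ could be any constant, and open boundaries are handled by padding with frozen spins.

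An SQ oracle of tolerance $\tau$ receives a function $\phi$ with values in $[-1,1]$ and returns any number within $\tau$ of $\mathbb E_p\phi$. Running time counts arithmetic operations, including those needed to evaluate the query functions.

*Learnability from finite Markov and correlation lengths.—* Define

$$K=(L/\epsilon)\,d^{\,rwL^{D-2}}.$$

**Theorem 1.** *There is a constant $c=c(D)$ with the following property. Let $p$ satisfy (M) and (C) with $\delta=\epsilon^2L^{-c}$, where $0<\epsilon<1/2$. Then layerwise projected gradient descent on the network below produces an autoregressive model $\hat p$ with $\mathbb E\|\hat p-p\|_1\le\epsilon$. Training takes time $K^{O(1)}$ and accesses $p$ only through $K^{O(1)}$ statistical queries of tolerance $K^{-O(1)}$. The model can be evaluated and sampled in time $K^{O(1)}$.*

The learner knows only $L,D,d,r,w,\epsilon$. Every query is a rescaled coordinate of a log-likelihood gradient, and its error may be adversarial. The theorem therefore also covers minibatches of size $K^{O(1)}$ and injected Gaussian noise of size $K^{-O(1)}$. For $D=2$ a query depends on $O(rL)$ spins. This is the scale of the code distance, where the local SQ bound of Ref. [1] stops applying.

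*The network.—* Choose a power of two $N$ with $r\le L/N<2r$, and cut each axis into $N$ intervals of lengths between $r$ and $2r$. Treat the resulting blocks as the sites of $\mathbb Z_N^D$. Each has at most $Q=d^{(2r)^D}$ states. If $N<16$, the whole distribution is fitted as one table, so assume $N\ge16$.

For a power of two $s$, the *grid* $G_s$ consists of the sites with some coordinate divisible by $s$. For $s\le N/16$ and $z\in(s\mathbb Z_N)^D$ define a cell, its frame, its cross and its window:

$$B_s(z)=\{v:|v-z|_\infty<s\},\qquad F_s(z)=\{v:|v-z|_\infty=s\},$$

$$X_s(z)=B_s(z)\cap G_s,\qquad W_s(z)=F_s(z)\cup X_s(z).$$

In two dimensions a window has the shape ⊞. Split $\mathbb Z_N$ into the individual multiples of $s$ and the open intervals between them. The nonempty products of these sets that lie in $G_s$ are the *pieces* of scale $s$. In two dimensions they are the vertices and edges of the grid.

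The network has one node for each window and a root node for $G_{N/8}$. The node for a region $Y$ holds a mixture

$$q_\theta=\sum_{j=0}^M\theta_jf_j\tag{1}$$

of distributions on $Y$, where $f_0$ is uniform. For windows of scale $1$, the other components are all the point masses.

Otherwise $Y$ is a window of scale $2s$, or the root with $2s=N/8$. Its *children* are the windows $W_u=W_s(u)$ with $u\in U=Y\cap(2s\mathbb Z_N)^D$. Write $F_u$, $X_u$ and $q_u$ for their frames, crosses and trained distributions. Put

$$O=\bigcup_uF_u,\qquad H=\bigcup_uW_u.$$

Then $H$ is the disjoint union of $O$ and the $X_u$, and $H$ contains $Y$. The walls of $O$ run midway between those of $Y$. A configuration $o$ on $O$, called a *seed*, defines a distribution on $Y$:

$$f_o(y)=\mathbf 1[y=o\text{ on }Y\cap O]\prod_{u\in U}q_u(y_{Y\cap X_u}\mid o_{F_u}).\tag{2}$$

The components $f_1,\dots,f_M$ come from $M$ independent seeds. To draw a seed, sample each scale-$s$ piece of $O$ independently from its marginal under one fixed child containing it. No data samples are stored.

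The nodes are trained in order of increasing scale. Each minimizes $-\mathbb E_p\log q_\theta(x_Y)$ by projected gradient descent and keeps the averaged iterate.

To generate a sample, draw $G_{N/8}$ from the root. Then, for $s=N/16,\dots,1$, consider every $z$ whose coordinates are all odd multiples of $s$. Draw $X_s(z)$ from the node of $W_s(z)$, conditioned on the frame, which has already been drawn. This extends the sample from $G_{2s}$ to $G_s$, and $G_1$ is the whole lattice. The resulting law is $\hat p$.

Theorem 1 is proved in Appendices A–C. Two points need care. A seed is useful only with probability $K^{-O(1)}$, which can be far below $\delta$, so errors must never be divided by that probability. Also, a naive evaluation of Eq. (2) costs $M^{\log N}$ operations. The interleaving of the grids reduces this to a polynomial in $M$.

*Learnable phases.—* Conditions (M) and (C) survive locally reversible circuits, with $r$ and $w$ growing in proportion to the light cone. They hold exactly for the loop ensemble with any distribution over its winding sectors (Appendix D).

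**Corollary 2.** *For $D=2$ and fixed $d$, the cost of learning to error $\epsilon$ is at most:*

1. *$\exp O(\log^2(L/\epsilon))$ for every distribution with finite Markov and correlation lengths.*
2. *$\exp(\mathrm{polylog}\,L)$, when $\epsilon\ge1/\mathrm{poly}(L)$, for every distribution obtained from one of these by a locally reversible circuit of polylogarithmic depth and range, with superpolynomially small reversal errors.*
3. *$\mathrm{poly}(L/\epsilon)$ for every distribution obtained from a loop ensemble by an exactly locally reversible circuit of constant depth and range.*
4. *$\mathrm{poly}(L/\epsilon)$ for every finite-range Markov random field with finite correlation length, with hard constraints allowed.*

These follow from Theorem 1 with, respectively, $r=w=O(\log(L/\epsilon))$; $r=w=\mathrm{polylog}\,L$; $r=w=O(1)$; and $r=O(1)$, $w=O(\log(L/\epsilon))$.

Theorem 1 also holds if $p$ satisfies (M) and is a mixture of polynomially many distributions satisfying (C), as in discrete symmetry breaking (Appendix A).

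The output of any shallow local circuit on a product input satisfies (C) exactly, whether the circuit is classical or quantum. So do the noisy loop ensembles and syndrome distributions of Ref. [1], at every noise rate. For all these two-dimensional targets, finite Markov length alone implies learnability. Training one model per logical class and comparing likelihoods then gives a decoder whose expected error is within $\epsilon$ of optimal, without knowledge of the code or the noise.

*Learning quantum states.—* Conditions (M) and (C) make sense for quantum states, and the same geometry controls tomography.

**Theorem 3.** *There is a constant $c=c(D)$ with the following property. If a quantum state $\rho$ satisfies (M) and (C) with $r=w$ and $\delta=\epsilon^2L^{-c}$, then $K^{O(1)}$ copies suffice to output a description of $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$, with probability at least $0.99$.*

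The proof is in Appendix E. It uses collective measurements and gives no useful bound on running time. It assumes no parent Hamiltonian, preparation circuit or anyon theory. For pure states the two conditions coincide. Thus exponential decay of mutual information alone makes a two-dimensional pure state learnable from $\exp O(\log^2(L/\epsilon))$ copies.

*Where hardness begins.—* The following bounds hold even with unlimited computation (Appendix F).

**Theorem 4.** *For a small absolute constant $\epsilon$, learning to error $\epsilon$ requires the following numbers of samples or copies in the worst case.*

1. *$\Omega(d^{r^2})$ for $D=2$, $r=w$ and $\delta=0$, and $\exp\Omega(\log^2L)$ for finite Markov and correlation lengths.*
2. *$\exp\Omega(L^{D-2})$ for $D\ge3$, even if $r,w=O(1)$, $\delta=0$, and all targets agree on every box.*
3. *$\exp\Omega(L)$ for $D=2$, if either (M) or (C) is dropped.*

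Together with Theorems 1 and 3, this gives the cost $\exp\Theta(\log^2L)$ for $D=2$ and $\exp\tilde\Theta(L^{D-2})$ for $D\ge3$, on states with finite Markov and correlation lengths.

*Discussions.—* The two obstructions of Ref. [1] have different status. In two dimensions, long-range CMI can defeat every learner. LI with finite Markov and correlation lengths defeats local learners, but a network trained on the likelihood can overcome it. This does not contradict the local SQ theorem or the numerical results of Ref. [1]. It shows that the local SQ description of gradient training depends on the architecture and on the training schedule.

Our network is built for the purpose, is trained layerwise, and has large polynomial exponents. We make no claim about end-to-end training of standard architectures. Two questions remain open: whether Theorem 3 can be made time-efficient, and whether three-dimensional phases of bounded degeneracy can be learned in quasi-polynomial time.

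## Appendix A: Information at wall junctions

Logarithms are natural. Unspecified constants, including $C$, depend only on $D$. For nonnegative measures let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This is a metric, it does not increase under Markov kernels, and $h^2\le\|\mu-\nu\|_1$. For probability distributions, $\frac12\|\mu-\nu\|_1\le h$ and $h^2\le D_{KL}(\mu\|\nu)$. We also use

$$\mu\{x:\mu(x)>4\nu(x)\}\le4h(\mu,\nu)^2,\qquad\sqrt{\mu(A)}\le\sqrt{\nu(A)}+h(\mu,\nu).\tag{A1}$$

The first holds because $(\sqrt\mu-\sqrt\nu)^2\ge\mu/4$ on that event. The second is the triangle inequality.

The classical proof uses (C) only through the following consequence. Put $m=32^D$.

**Definition 5.** A distribution $p$ satisfies $\mathrm J(\kappa,\delta)$ if, for every scale $s\le N/16$ and every collection of at most $m$ distinct pieces $J$ of that scale,

$$\Pr_{x\sim p}\Big[p_{\cup J}(x)>e^\kappa\prod_Jp_J(x)\Big]\le\delta.$$

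**Lemma 6.** *Condition (C) with $\delta>0$ implies $\mathrm J(\kappa,5m\delta)$ with $\kappa=O(rwL^{D-2}\log d+\log(1/\delta))$.*

*Proof.* Let $a=\lceil w/r\rceil$. If $J$ has exactly one coordinate fixed at a multiple of $s$, let $J^\circ$ consist of its sites whose other coordinates are all more than $a$ away from multiples of $s$. Otherwise put $J^\circ=\emptyset$. In both cases $|J\setminus J^\circ|\le2Da\,s^{D-2}$.

The nonempty sets $J^\circ$ are boxes. Any two are more than $a$ blocks apart, hence more than $w$ spins apart. The chain rule and (C) give

$$D_{KL}\Big(p_{\cup J^\circ}\,\Big\|\,\prod_Jp_{J^\circ}\Big)\le m\delta.$$

By (A1), $p_{\cup J}(x)\le p_{\cup J^\circ}(x)\le4\prod_Jp_{J^\circ}(x)$ except with probability $4m\delta$.

For each $J$, the configurations with $p_J(x)<\delta Q^{-|J\setminus J^\circ|}p_{J^\circ}(x)$ have total probability at most $\delta$. We may therefore take

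$$e^\kappa=4\delta^{-m}Q^{2mDaN^{D-2}}.$$

Finally, $aN^{D-2}\log Q=O(rwL^{D-2}\log d)$. ∎

A mixture $p$ of $k$ distributions $p^i$, each satisfying $\mathrm J(\kappa,\delta)$, satisfies $\mathrm J(\kappa+(m+1)\log(k/\delta),3\delta)$. To see this, discard the components of weight below $\delta/k$. For the others, $p^i_J\le(k/\delta)p_J$. By Markov's inequality, $p_{\cup J}(x)\le p^i_{\cup J}(x)/\delta$ except with $p^i$-probability $\delta$. Combining these bounds proves the claim.

## Appendix B: Gradient descent on mixture weights

The loss is a log-likelihood, but we need a guarantee in Hellinger distance that loses only a constant factor. The second half of the proof below is an elementary version of the robustness argument in Ref. [11].

**Lemma 7.** *Let $p,f_0,\dots,f_M$ be distributions on a finite set, with $f_0$ uniform, and let $0<\eta<1$. Let $a_*$ be the least value of $h(f,p)$ over mixtures $f$ of the $f_j$. Run projected gradient descent on $\mathcal L(\theta)=-\mathbb E_p\log q_\theta$ over*

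$$\Theta=\Big\{\theta:\ \sum_j\theta_j=1,\ \ \theta_j\ge\frac{\eta^2}{M+1}\Big\}.$$

*With a suitable step size, $\mathrm{poly}(M/\eta)$ steps and SQ tolerance $1/\mathrm{poly}(M/\eta)$, the averaged iterate satisfies $h(q_{\bar\theta},p)\le6a_*+10\eta$.*

*Proof.* The loss is convex, and $\partial_j\mathcal L=-\mathbb E_p[f_j/q_\theta]$. Since $0\le f_j/q_\theta\le b:=(M+1)/\eta^2$, a query of tolerance $\tau/b$ gives this coordinate to error $\tau\le1$.

Let $g_t$ be the estimated gradient, $\gamma$ the step size and $\theta_*$ a minimizer in $\Theta$. Projection onto $\Theta$ is a contraction, so

$$g_t\cdot(\theta_t-\theta_*)\le\frac{\|\theta_t-\theta_*\|_2^2-\|\theta_{t+1}-\theta_*\|_2^2}{2\gamma}+\frac\gamma2\|g_t\|_2^2.$$

Summing over $T$ steps and using convexity gives

$$\mathcal L(\bar\theta)-\mathcal L(\theta_*)\le\frac1{\gamma T}+\frac\gamma2(M+1)(b+1)^2+2\tau.$$

Choose $\gamma$, $T$ and $\tau$ so that each term is at most $\eta^2/3$.

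Write $f=q_{\bar\theta}$. Mix the best mixture with weight $\eta^2$ of the average of the $f_j$. This gives a distribution $g$ with parameters in $\Theta$ and $a:=h(g,p)\le a_*+\sqrt2\eta$. Define

$$\psi=\frac{g-f}{g+f},\qquad\Delta=\sum\frac{(g-f)^2}{g+f}\ge h(f,g)^2.$$

The midpoint $(f+g)/2$ also has parameters in $\Theta$. Since $\log t\ge1-1/t$,

$$\mathbb E_p\psi\le\mathbb E_p\log\frac{f+g}{2f}\le\eta^2.$$

Direct calculation gives $\mathbb E_g\psi=\Delta/2$ and $\mathbb E_g\psi^2\le\Delta$. Now write $p-g=(\sqrt p-\sqrt g)^2+2\sqrt g(\sqrt p-\sqrt g)$. Using $|\psi|\le1$ and Cauchy–Schwarz,

$$|\mathbb E_p\psi-\mathbb E_g\psi|\le a^2+2a\sqrt\Delta.$$

Hence $\Delta/2\le\eta^2+a^2+2a\sqrt\Delta$, which gives $\sqrt\Delta\le(2+\sqrt6)a+\sqrt2\eta$. The claim follows from $h(f,p)\le a+\sqrt\Delta$. ∎

Every trained node is strictly positive, because $\theta_0>0$. All conditionals in the network are therefore defined.

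## Appendix C: Learning across scales

Theorem 1 follows from Lemma 6 and the next statement, after increasing $c$ to absorb the factor $5m$. The remark after Lemma 6 gives the extension to mixtures.

**Theorem 8.** *Suppose $p$ satisfies (M) and $\mathrm J(\kappa,\delta)$ with $\delta\le\epsilon^2L^{-c}$, where $c=c(D)$ is large enough. Then the conclusion of Theorem 1 holds with $K$ replaced by $(L/\epsilon)e^\kappa d^{\,r^2L^{D-2}}$.*

### 1. Gluing a cross into its frame

A cell has side at most $(N/8)(2r)\le L/4$ spins, and its frame contains its collar of width $r$. Moving spins from the far region into the conditioning region cannot increase the CMI, by the chain rule. Thus (M) gives $I(B:\Lambda\setminus(B\cup F)\mid F)\le\delta$ for every cell $B$ with frame $F$.

**Lemma 9.** *Let $B,F,X,W$ belong to one window, and let $q$ be a positive distribution on $W$. If $T\supseteq F$ is disjoint from $B$, then every distribution $\nu$ on $T$ satisfies*

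$$h(\nu\,q_{X|F},\,p_{T\cup X})\le h(\nu,p_T)+\sqrt\delta+2h(q,p_W).$$

*Proof.* Replacing $\nu$ by $p_T$ costs $h(\nu,p_T)$. Next,

$$h(p_Tq_{X|F},\,p_Tp_{X|F})=h(p_Fq_{X|F},\,p_W)\le h(p_F,q_F)+h(q,p_W)\le2h(q,p_W).$$

Finally, $D_{KL}(p_{T\cup X}\|p_Tp_{X|F})=I(X:T\setminus F\mid F)\le\delta$. ∎

### 2. Doubling the scale

Fix a node $Y$ and its trained children, and put

$$\mathcal E=\sqrt\delta+\sum_{u\in U}h(q_u,p_{W_u}),\qquad\lambda=4^{m+1}e^\kappa.$$

There are at most $8^D$ children, and $H$ is a union of at most $m$ pieces of scale $s$. A site of $Y\cap O$ has one coordinate equal to an even multiple of $s$ and another equal to an odd multiple. Hence $|Y\cap O|\le CN^{D-2}$.

**Lemma 10.** *If $M\ge\lambda Q^{|Y\cap O|}/\eta^2$, then*

$$\mathbb E_{\rm seeds}\ \min_f\,h(f,p_Y)\le C(\mathcal E+\eta),$$

*where $f$ ranges over mixtures of $f_{o_1},\dots,f_{o_M}$. The constant $C$ is independent of $\kappa$ and $Q$.*

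*Proof.* Define $\mu=p_O\prod_u(q_u)_{X_u|F_u}$ on $H$. The cells of the children are disjoint from each other and from $O$. Applying Lemma 9 once per child gives $h(\mu,p_H)\le C\mathcal E$.

For each piece $J$ of $H$, let $\pi_J$ be its marginal under a child containing it. For $J\subseteq O$, use the child that generates the seeds. Put $\pi=\prod_J\pi_J$. Then $\pi=\pi_O\pi_{H\setminus O}$, and the seeds have law $\pi_O$.

Let $A$ be the event that $p_H>e^\kappa\prod_Jp_J$, or that $p_J>4\pi_J$ for some $J$. Definition 5 and (A1) give $p(A)\le(4m+1)\mathcal E^2$. Outside $A\cup\{\mu>4p_H\}$ we have $\mu\le\lambda\pi$. Using both parts of (A1),

$$\beta:=\mu\{\mu>\lambda\pi\}\le C\mathcal E^2.\tag{C1}$$

The exceptional events were measured under $p$ and $\mu$, never under $\pi$. This is why no factor $\lambda$ multiplies $\mathcal E$.

Let $\mu'=\mu\,\mathbf 1[\mu\le\lambda\pi]$ and define

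$$g(y)=\frac1M\sum_{j=1}^M\frac{\mu(x_O=o_j,\,x_Y=y)}{\pi_O(o_j)}=\frac1M\sum_{j=1}^M\frac{p_O(o_j)}{\pi_O(o_j)}f_{o_j}(y).$$

Define $g'$ by the first expression with $\mu'$ in place of $\mu$. Then $g'\le g$ and $\mathbb E\|g-g'\|_1=\beta$, so $\mathbb E\,h(g,g')\le\sqrt\beta$.

For fixed $y$, the value $g'(y)$ is an average of $M$ independent nonnegative terms. Each has mean $\mu'_Y(y)$ and is at most $\lambda\pi_{Y\setminus O}(y)$. Therefore

$$\operatorname{Var}g'(y)\le\frac{\lambda\,\pi_{Y\setminus O}(y)\,\mu'_Y(y)}M.$$

We use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, noting that $g'(y)=0$ whenever $\mu'_Y(y)=0$. This gives

$$\mathbb E\,h(g',\mu'_Y)^2\le\frac\lambda M\sum_y\pi_{Y\setminus O}(y)\le\frac{\lambda Q^{|Y\cap O|}}M\le\eta^2.$$

Also $h(\mu'_Y,\mu_Y)\le\sqrt\beta$ and $h(\mu_Y,p_Y)\le C\mathcal E$. With (C1), the triangle inequality gives $\mathbb E\,h(g,p_Y)\le C(\mathcal E+\eta)$.

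Normalizing $g$ produces a mixture. It moves $\sqrt g$ by $\big|\|\sqrt g\|_2-1\big|\le h(g,p_Y)$, so it at most doubles the error. If $g=0$, any mixture obeys the same bound. ∎

### 3. Cost of evaluating the network

**Lemma 11.** *The probability of any partial assignment under any node can be computed in time $\mathrm{poly}(N,M,Q)$.*

*Proof.* Let $a$ be a partial assignment on $Y$. The factors of Eq. (2) involve disjoint variables, so

$$f_o(a)=\mathbf 1[a\text{ is consistent with }o]\prod_u\frac{q_u(a|_{Y\cap X_u}\cup o|_{F_u})}{q_u(o|_{F_u})}.\tag{C2}$$

Equations (1) and (C2) define a recursion. We bound the number of distinct calls it makes.

Call the original input, the empty assignment and each seed in the network a *source*. There are $O(MN^D)$ sources. We claim that in every call, the assignment on each piece of the node's region, at the node's own scale, is the restriction of a single source.

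This holds for the first call. Suppose it holds for a call to $Y$, and consider a call to a child in (C2). On the pieces of $F_u$ the source is $o$. A scale-$s$ piece of $X_u$ lies in $G_{2s}$, and hence inside one piece of scale $2s$. The larger piece is either contained in $Y$ or disjoint from it. In the first case the smaller piece inherits its source. In the second case, and in the denominators, it is unassigned. This proves the claim.

Each node has at most $m$ pieces, so it receives at most $O(MN^D)^m$ distinct calls. Storing their values gives the stated time. ∎

Ratios of these marginals give all the conditionals needed to draw seeds, to sample $\hat p$ spin by spin, and to evaluate $\hat p$. The queries $f_j/q_\theta$ are computed in the same way.

### 4. Proof of Theorem 8

Let $e_j$ be the largest expected Hellinger error among the nodes of scale $2^j$. Lemma 7 gives $e_0\le10\eta$. Condition on the trained children and apply Lemmas 10 and 7. The bounds are linear in the children's errors, so taking expectations gives

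$$e_{j+1}\le C(e_j+\sqrt\delta+\eta).$$

There are at most $\log_2N$ scales. Every node therefore has expected error at most $N^{C}(\sqrt\delta+\eta)$.

Generation adds at most $N^D$ crosses. When a cross is added, the sites already drawn contain its frame and miss its cell. Lemma 9 thus gives

$$\mathbb E\|\hat p-p\|_1\le2\,\mathbb E\,h(\hat p,p)\le L^{c'}(\sqrt\delta+\eta),$$

where $c'$ depends only on $D$. Take $\eta=\epsilon/(2L^{c'})$ and $c=2c'+2$. It suffices to use $M=\lceil\lambda Q^{CN^{D-2}}/\eta^2\rceil$ seeds per node. Since $N^{D-2}\log Q=O(r^2L^{D-2}\log d)$, Lemmas 7 and 11 give the claimed time, query count and tolerance. ∎

## Appendix D: Stability of the hypotheses within a phase

The following light-cone argument is standard [3,5]. It applies to classical and quantum states.

Say that a state is *$(r,e)$-recoverable* if, for every box $B$, some channel on $B^{+r}$ that first discards $B$ preserves the state to $\ell_1$ error $e$. Condition (M) implies this with $e=2\sqrt\delta$ [14]. Conversely, recoverability implies (M) with $\delta=\mathrm{poly}(L)\sqrt e$, by data processing and continuity of entropy.

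Let $\sigma$ be $(r,e)$-recoverable. Apply a layer of disjoint gates $\mathcal N_g$ of diameter at most $b$. Suppose each has a reverse gate on the same support, with $\|\tilde{\mathcal N}_g\mathcal N_g\sigma-\sigma\|_1\le e'$. To recover an erased box $B$ after this layer, put $B'=B^{+b}$ and proceed as follows.

1. Reverse the gates that meet $(B')^{+r}$ but not $B$.
2. Discard $B'$, which contains every gate meeting $B$, and apply the recovery channel of $\sigma$ for $B'$.
3. Reapply all gates that meet $(B')^{+r}$.

The remaining gates commute with these steps. The new state is therefore $(r+2b,\,e+L^De')$-recoverable. Condition (C) passes to $w+2b$ by data processing, because the two backward light cones are disjoint. The largest admissible box shrinks by $2b$ per layer. Over a polylogarithmic light cone this only changes the constant fraction $1/4$.

Now consider the loop ensemble, with the two edges of a unit cell forming one spin, and with any distribution over winding sectors. The spins outside a box determine the sector. Given those spins, the inside is uniform among the solutions of the adjacent vertex constraints. Thus (M) holds with $\delta=0$ and $r=O(1)$.

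Within a sector, a sample is a fixed representative plus independent uniform plaquette flips. A box is therefore independent of the spins beyond a constant distance. Its marginal does not depend on the sector, since the representative can be chosen to avoid it. Thus (C) also holds with $\delta=0$ and $w=O(1)$.

## Appendix E: Sample complexity of quantum states

We use two published results.

- **Recovery [14].** For every $\rho_{ABC}$ there is a channel $\mathcal R_{B\to AB}$ with $\|\mathcal R(\rho_{BC})-\rho_{ABC}\|_1\le2\sqrt{I(A:C|B)}$.
- **Hypothesis selection [15, Theorem 1.5].** Given $k$ candidate states in dimension $n$, one can select a candidate whose trace distance from $\rho$ is at most $3.01$ times the best, plus $\eta$. For failure probability $\zeta$ this takes $\mathrm{poly}(\log k,\log n,1/\eta,\log(1/\zeta))$ copies.

### 1. Dominated channels have small images

Call a channel $\mathcal T$ *$\lambda$-dominated* if its Choi matrix $J=\sum_{ij}|i\rangle\langle j|\otimes\mathcal T(|i\rangle\langle j|)$ satisfies $J\le\lambda\,\mathbb 1\otimes\omega$ for some state $\omega$.

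**Lemma 12.** *If $\mathcal T$ and $\mathcal T'$ are $\lambda$-dominated and $\eta\le1$, then the output states of $\mathcal T\circ\mathcal T'$ have a $4\eta$-net in trace norm of size at most $(3\lambda/\eta)^{2\lambda^2/\eta^2}$.*

*Proof.* Let $\omega,\omega'$ be the dominating states. On operators supported on $\omega$, define the Hilbert norm $\|Z\|_\omega=\|\omega^{-1/4}Z\omega^{-1/4}\|_2$. Hölder's inequality gives $\|Z\|_1\le\|Z\|_\omega$. Every output $\tau$ of $\mathcal T'$ obeys $\tau\le\lambda\omega'$, so $\|\tau\|_{\omega'}^2\le\lambda$.

Write the Choi matrix $J$ of $\mathcal T$ in an eigenbasis of $\omega'$, and put $\Gamma=\omega'^{1/2}\otimes\omega^{-1/2}$. As a map from the norm $\|\cdot\|_{\omega'}$ to the norm $\|\cdot\|_\omega$, the channel $\mathcal T$ has squared Hilbert–Schmidt norm

$$\operatorname{tr}(J\Gamma J\Gamma)\le\lambda\operatorname{tr}\big(J\Gamma(\mathbb 1\otimes\omega)\Gamma\big)=\lambda.$$

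At most $\lambda^2/\eta^2$ of its singular values exceed $\eta/\sqrt\lambda$. Every output of $\mathcal T\circ\mathcal T'$ is therefore within $\eta$ of a ball of radius $\lambda$ in a fixed complex subspace of at most that dimension. Take an $\eta$-net of this ball. For each net point keep one output state within $2\eta$ of it, if there is one. ∎

### 2. Proof of Theorem 3

Use the blocks of the main text. Then (M) and (C) hold with range one for boxes of at most $N/8$ blocks per side. If $N<256$, ordinary tomography suffices. Otherwise begin with tomography of all cubes of side $32$, to error $\eta$.

Suppose we have estimates $\sigma$, with trace-norm error $e$, for all cubes of side $2s$, where $16\le s\le N/16$. We will estimate all cubes of side $4s$, or the whole lattice if $s=N/16$.

*Geometry.* Let $B$ range over the open cubes, of side $s-1$, into which $G_s$ cuts the lattice. Write $B^{-i}$ for $B$ with $i$ outer layers removed. Call $A=B^{-3}$ its *core* and $S=B^{-1}\setminus B^{-2}$ its *moat*. The moat has the two-sided collar $P=(B\setminus A)\setminus S$. By the chain rule and strong subadditivity,

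$$I(S:A\cup B^c\mid P)=I(S:A\mid P)+I(S:B^c\mid PA)\le2\delta,$$

where we used (M) for the boxes $A$ and $B^{-1}$.

For each face of the grid define a *wall box* $V$. Its normal coordinate is within $3$ of the face. Its other coordinates range over the face, staying at least $6$ away from multiples of $s$. The sets $V^{+1}$ are pairwise disjoint. Let $R$ be the set of sites in no core and no wall box. A site of $R$ has two coordinates within $5$ of multiples of $s$, so $R$ has $O(s^{D-2})$ sites per cube.

*Learning recovery channels.* For each moat there is a channel on $B\setminus A$ that first discards $S$ and preserves $\rho$ to error $C\sqrt\delta$. For each wall box there is such a channel on $V^{+1}$ that first discards $V$. Put $\hat B=B$ in the first case and $\hat B=V^{+1}$ in the second.

Among channels of the stated form, choose one that best preserves the estimate on $\hat B^{+1}$. It preserves $\rho_{\hat B^{+1}}$ to error $C(e+\sqrt\delta)$. By (M) for $\hat B$, a channel on the collar $\hat B^{+1}\setminus\hat B$ extends $\rho_{\hat B^{+1}}$ to $\rho$ with error $2\sqrt\delta$. The two channels commute, so the chosen channel preserves the global state to error $C(e+\sqrt\delta)$. This localization step follows Ref. [5].

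*A dominated channel that preserves $\rho$.* Consider a circuit with two layers. In the first, for each $B$, discard $B^{-1}$, prepare $\sigma_{B^{-2}}$, and recover the moat. In the second, recover each wall box. By (C) and Pinsker's inequality, the first-layer gates also preserve $\rho$ to error $C(e+\sqrt\delta)$.

For a region $X$ of diameter $O(s)$, let $\mathcal T_X$ be the backward light cone of $X$ in this circuit. It is a channel from a region $X'$ of diameter $O(s)$ to $X$. It has $O(1)$ gates, so

$$\|\mathcal T_X(\rho_{X'})-\rho_X\|_1\le C(e+\sqrt\delta).\tag{E1}$$

The second layer discards the wall boxes. Its relevant input therefore consists of a set $A_0$ of core sites and a set $R_0\subseteq R$ of $O(s^{D-2})$ sites. Let $n_0$ be the dimension of $R_0$.

Take any input, possibly entangled with a reference $E$. After the first layer the marginal on $EA_0$ is $\tau_E\otimes\alpha$, for a fixed state $\alpha$. This is because the cores were freshly prepared and the moat channels do not touch them. The general inequality $\tau_{ZR_0}\le n_0\,\tau_Z\otimes\mathbb 1$ gives

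$$\tau_{EA_0R_0}\le n_0^2\;\tau_E\otimes\alpha\otimes(\mathbb 1/n_0).$$

Apply the second layer, taking the input maximally entangled with $E$. This shows that $\mathcal T_X$ is $\lambda$-dominated with $\lambda=Q^{O(N^{D-2})}$.

*Selection.* Let $X$ be a region to be estimated. By two uses of (E1), $\rho_X$ is within $C(e+\sqrt\delta)$ of an output of the known channel $\mathcal T_X\circ\mathcal T_{X'}$. Apply hypothesis selection to the net of Lemma 12, using fresh copies. This takes $\mathrm{poly}(\lambda,L,1/\eta,\log(1/\zeta))$ copies and gives error $C(e+\sqrt\delta+\eta)$.

After at most $\log_2N$ rounds the error on the whole lattice is at most $L^{c'}(\sqrt\delta+\eta)$. Choose $\eta$ and $c$ as in Appendix C. There are $\mathrm{poly}(L)$ estimation steps, so $\zeta=1/\mathrm{poly}(L)$ suffices for a union bound. ∎

## Appendix F: Lower bounds

Learning an arbitrary distribution $\nu$ on $T$ points to small constant error needs $\Omega(T)$ samples [16]. In each construction below, a known random map encodes a label drawn from $\nu$ into a configuration, and the label can be read back exactly. Learning the encoded distribution therefore learns $\nu$.

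The states are diagonal, so quantum copies are no more useful than samples. Statistical queries can be simulated by samples, so the bounds also apply to them, up to a polynomial in the query count and inverse tolerance.

*Part 1.* Put $\nu$ on an $r\times r$ patch and freeze all other spins. If a box misses the patch, it is frozen. If it meets the patch, everything outside its $r$-neighborhood is frozen. Thus (M) and (C) hold with $\delta=0$, and $T=d^{r^2}$.

Now take $r=\lceil\log L\rceil$. At buffer width $t$, both information quantities are at most $r^2\log d$, and both vanish for $t\ge r$. They are therefore at most $\mathrm{poly}(L)e^{-t}$.

*Part 2.* Stack $L^{D-2}$ planar loop ensembles. Draw one bit per plane jointly from $\nu$, and let each bit select one of two winding sectors. Given the bits, sample the planes independently. The argument of Appendix D applies plane by plane. It gives (M) and (C) exactly, and it shows that box marginals do not depend on $\nu$. Here $T=2^{L^{D-2}}$.

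*Part 3.* Draw one bit per row from $\nu$, so that $T=2^L$.

If each row repeats its bit, the collar of a box determines the box. Then (M) holds exactly with $r=1$.

Suppose instead that each row is uniform subject to its parity being that bit. Every row meeting a box has an unobserved spin in the collar. The box is then uniform and independent of everything beyond the collar, so (C) holds exactly with $w=1$. ∎
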